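# Ordered Weighted ℓ₁ Regression with Correlated Gaussian Covariates: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Figueiredo and Nowak (2016) showed that *ordered weighted ℓ₁* (OWL) regression with strictly decreasing weights gives equal coefficients to replicated covariates. They also bounded its error for Gaussian designs with possibly singular covariance. We give a short, self-contained proof of both results, with the original constants. For the error bound, we check one inequality on a finite set, using the volume of an ℓ₁ ball, and extend it to all vectors by averaging. No symmetrization, contraction, or Gaussian comparison is used. Clustering follows from exchanging two coordinates. The error bound assumes that the true vector satisfies the residual constraint. For the absolute error constraint, this is the original hypothesis. For the squared error constraint, the original proof uses it without stating it, and we show that the bound can fail without it.

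## 1 Introduction

When several covariates in a linear model are identical, the ℓ₁ penalty has no preference among the ways of dividing a coefficient between them. The OSCAR penalty of Bondell and Reich (2008) removes this ambiguity by favouring equal coefficients. It belongs to the family of *ordered weighted ℓ₁* (OWL) norms (Bogdan et al., 2013; Zeng and Figueiredo, 2014). Figueiredo and Nowak (2016) proved that, for Gaussian designs, this clustering is compatible with the usual $\sqrt{s\log p/n}$ error rate for $s$-sparse signals.

Their analysis rests on an extension of the *general $M^*$ bound*, which is proved with tools from empirical process theory. The purpose of this paper is to do without those tools. Our contributions are as follows.

a) We obtain their clustering results from a single exchange argument, which does not distinguish cases according to the signs of the coefficients.

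b) We prove their error bound, for every Gaussian covariance and with the same constants, whenever the true vector is feasible. The only ingredients are the Jensen and Cauchy–Schwarz inequalities, the union bound, a Gaussian integral, the volume of an ℓ₁ ball, and Stirling's lower bound on $n!$. For $n\le p$, the same argument also replaces $\log p$ by $\log(ep/n)$, with a larger constant.

### Notation

The columns of matrices $A$ and $C$ are $a_j$ and $c_j$, and $e_j$ is a standard basis vector. The operator norms induced by ℓ₁ and ℓ₂ are $\|C\|_1$ and $\|C\|_2$. We write $|x|_{[i]}$ for the $i$-th largest of $|x_1|,\dots,|x_p|$. Logarithms are natural, and $p\ge2$ throughout. The weights satisfy $w_1\ge\dots\ge w_p\ge0$ and $w_1>0$. Their mean is $\bar w$, and their smallest gap is $\Delta_w=\min_{l<p}(w_l-w_{l+1})$.

### 1.1 Definitions and Problem Formulation

Let $\mathcal W$ consist of all vectors obtained from $w$ by permuting its entries and changing their signs. By the rearrangement inequality, the OWL norm is

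$$\Omega_w(x):=\sum_{i=1}^p w_i|x|_{[i]}=\max_{v\in\mathcal W}v^Tx. \tag{1}$$

It satisfies $\bar w\|x\|_1\le\Omega_w(x)\le w_1\|x\|_1$. For the lower bound, give $v$ the signs of $x$ and average $v^Tx$ over all permutations of the weights.

Given $A\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, $\lambda>0$, and $\varepsilon\ge0$, we consider two penalized and two constrained problems:

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\,\Omega_w(x), \tag{2}$$

$$\min_x\ \|Ax-y\|_1+\lambda\,\Omega_w(x), \tag{3}$$

$$\min_x\ \Omega_w(x)\quad\text{s.t.}\quad\tfrac1n\|Ax-y\|_2^2\le\varepsilon^2, \tag{4}$$

$$\min_x\ \Omega_w(x)\quad\text{s.t.}\quad\tfrac1n\|Ax-y\|_1\le\varepsilon. \tag{5}$$

In the error bounds, $y=Ax^\star+\nu$ for a fixed vector $x^\star$. The noise $\nu$ may depend on $A$. We ask only that $x^\star$ be feasible for the problem being solved:

$$\tfrac1n\|\nu\|_2^2\le\varepsilon^2\ \text{ for (4)},\qquad \tfrac1n\|\nu\|_1\le\varepsilon\ \text{ for (5)}. \tag{6}$$

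Figueiredo and Nowak (2016) state the second condition for both problems. Their proof, however, uses the feasibility of $x^\star$. Appendix A shows that the bound for (4) is false under the second condition alone, so (6) is a necessary correction to their statement.

### 1.2 Preview of the Main Results and Related Work

In a *replicated Gaussian design*, the indices $1,\dots,p$ are partitioned into groups $G_1,\dots,G_r$. All columns in $G_m$ equal $b_m$, where $b_1,\dots,b_r$ are independent $\mathcal N(0,I_n)$ vectors. Let $\bar x^\star$ be obtained by replacing each entry of $x^\star$ with the mean over its group, so that $A\bar x^\star=Ax^\star$. The following is the main theorem of Figueiredo and Nowak (2016).

**Theorem 1.1.** *Let $\Delta_w>0$, and let $\hat x$ solve (4) or (5).*

*(i) For any $A$ and $y$, and $i\ne j$: if $a_i=a_j$ then $\hat x_i=\hat x_j$, and if $a_i=-a_j$ then $\hat x_i=-\hat x_j$.*

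*(ii) If $A$ is a replicated Gaussian design, $x^\star$ has at most $s$ nonzero entries, and (6) holds, then*

$$\mathbb E\|\hat x-\bar x^\star\|_2\le\sqrt{8\pi}\left(\sqrt{32}\,\|x^\star\|_2\,\frac{w_1}{\bar w}\sqrt{\frac{s\log p}{n}}+\varepsilon\right). \tag{7}$$

Section 2 proves part (i), together with the clustering conditions for nearly equal columns. Section 3 proves part (ii), together with its generalization to arbitrary covariance.

The difficulty in part (ii) is to bound $\|Au\|_1$ from below for all $u$ in an ℓ₁ ball at once. The shortest earlier argument we know is the one that Figueiredo and Nowak adapt from Vershynin (2014), which goes back to Plan and Vershynin (2014). It symmetrizes an empirical process, applies the contraction principle, and estimates the resulting Gaussian width. Related lower bounds on $\|Au\|_2$ have been obtained from Gordon's inequality and Gaussian concentration (Raskutti et al., 2010), and from nets and two-sided concentration (Mendelson et al., 2008). Mendelson (2013) applies a small-ball estimate on a finite set, as we do. He counts that set by Sudakov's inequality, and passes to the remaining vectors by symmetrization and contraction.

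Our averaging step is Maurey's empirical method (Pisier, 1981). The closest precedents are Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7), and the idea of using that method to transfer a lower bound is taken from them. They treat heavy-tailed designs, and first establish a bound for *all sparse vectors*, by PAC-Bayesian and VC arguments respectively. Their conclusions concern $\|Au\|_2$, which is not enough for problem (5).

We omit that preliminary uniform bound. Maurey's averages take only finitely many values, a fact long used to estimate covering numbers (Carl, 1985), and the inequality need only hold at those values. At each of them, the failure probability is at most a density times a volume. Thus no stochastic process on an infinite index set has to be estimated, and the only upper bound needed on $A$ is on the lengths of its columns.

For clustering, we use the known representation (1); see Schneider and Tardivel (2020) for its relation to cluster patterns. Comparing two OWL values through the permutation that is optimal for one of them is a device also found in Brzyski et al. (2015, Appendix A).

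## 2 OWL Clustering

The results of this section are deterministic.

### 2.1 Squared and Absolute Error Losses

The next statement combines Theorems 2.1 and 2.2 of Figueiredo and Nowak (2016), in which $\lambda$ is absorbed into $w$.

**Theorem 2.1.** *Let $i\ne j$ and $\sigma\in\{-1,1\}$. Then $\hat x_i=\sigma\hat x_j$ in each of the following cases:*

*(a) $\hat x$ solves (2) and $\|y\|_2\,\|a_i-\sigma a_j\|_2<\lambda\Delta_w$;*

*(b) $\hat x$ solves (3) and $\|a_i-\sigma a_j\|_1<\lambda\Delta_w$.*

### 2.2 Proofs of Theorems 1.1 (i) and 2.1

The original proof uses two lemmas about nonnegative vectors and chooses between them according to the signs of $\hat x_i$ and $\hat x_j$. With signed permutations, one lemma suffices.

**Lemma 2.1.** *Let $x\in\mathbb R^p$, let $0<t<(x_i-x_j)/2$, and put $z=x-t(e_i-e_j)$. Then $\Omega_w(z)\le\Omega_w(x)-t\Delta_w$.*

*Proof.* Choose $v\in\mathcal W$ with $v^Tz=\Omega_w(z)$. Since $z_i>z_j$, we have $v_i\ge v_j$, for otherwise exchanging these two entries would increase $v^Tz$. The numbers $|v_i|$ and $|v_j|$ are weights with different indices, so $v_i-v_j\ge\big||v_i|-|v_j|\big|\ge\Delta_w$. Hence

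$$\Omega_w(x)\ge v^Tx=\Omega_w(z)+t(v_i-v_j)\ge\Omega_w(z)+t\Delta_w.\qquad\square$$

*Proof (of Theorems 1.1 (i) and 2.1).* Negating both $a_j$ and $x_j$ changes neither $Ax$ nor $\Omega_w(x)$, so it suffices to treat the plus sign. Suppose that $\hat x_i\neq\hat x_j$, say $\hat x_i>\hat x_j$. Put $d=a_i-a_j$, and replace $\hat x$ with $\hat x-t(e_i-e_j)$ for a small $t>0$. The residual changes by $-td$, and $\Omega_w$ decreases by at least $t\Delta_w$.

- In Theorem 1.1 (i), $d=0$, so the new point is feasible.
- In Theorem 2.1 (a), comparison with $x=0$ gives $\|A\hat x-y\|_2\le\|y\|_2$. The loss therefore increases by at most $t\|y\|_2\|d\|_2+t^2\|d\|_2^2/2$.
- In Theorem 2.1 (b), the loss increases by at most $t\|d\|_1$.

In each case the objective strictly decreases for small $t$, a contradiction. □

## 3 OWL Error Bounds

From now on $A=BC$, where $B\in\mathbb R^{n\times r}$ has independent $\mathcal N(0,1)$ entries and $C\in\mathbb R^{r\times p}$ is any fixed matrix. The rows of $A$ are thus independent $\mathcal N(0,C^TC)$ vectors. Put $\kappa=\max_j\|c_j\|_2$.

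### 3.1 General OWL Error Bound

**Theorem 3.1.** *Let $A=BC$ be as above, let $\hat x$ solve (4) or (5), and assume (6). Then*

$$\mathbb E\|C(\hat x-x^\star)\|_2\le\sqrt{8\pi}\left(4\sqrt2\,\kappa\,\frac{\Omega_w(x^\star)}{\bar w}\sqrt{\frac{\log p}{n}}+\varepsilon\right). \tag{8}$$

This contains Theorem 3.1 of Figueiredo and Nowak (2016). Indeed, $\kappa\le\min\{\|C\|_1,\|C\|_2\}$, and their hypothesis $\|x^\star\|_1\le\sqrt s\,\|x^\star\|_2$, which every $s$-sparse vector satisfies, gives $\Omega_w(x^\star)\le w_1\sqrt s\,\|x^\star\|_2$. The replicated case is deduced as in their paper.

*Proof (of Theorem 1.1 (ii)).* Take $c_j=e_m$ for $j\in G_m$. Then $\kappa=1$ and $C\bar x^\star=Cx^\star$. By part (i), $\hat x-\bar x^\star$ has a constant value $t_m$ on each $G_m$. Therefore

$$\|\hat x-\bar x^\star\|_2^2=\sum_m|G_m|\,t_m^2\le\sum_m|G_m|^2t_m^2=\|C(\hat x-x^\star)\|_2^2,$$

and (8) gives (7). □

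The proof of Theorem 3.1 also yields a smaller logarithm. This is the rate known for Gelfand widths (Garnaev and Gluskin, 1984; Carl and Pajor, 1988).

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, if $n\le p$, then*

$$\mathbb E\|C(\hat x-x^\star)\|_2\le64\,\kappa\,\frac{\Omega_w(x^\star)}{\bar w}\sqrt{\frac{\log(ep/n)}{n}}+\sqrt{8\pi}\,\varepsilon.$$

### 3.2 Proof of Theorem 3.1

All of the probability is in the following lemma.

**Lemma 3.1.** *There is a random variable $Z=Z(A)\ge0$ with $\mathbb EZ\le8\sqrt{\pi\log p/n}$ such that*

$$\|Cu\|_2\le\frac{\sqrt{2\pi}}{n}\|Au\|_1+\kappa Z\|u\|_1\qquad\text{for all }u\in\mathbb R^p. \tag{9}$$

*Proof.* The case $C=0$ is trivial, so by scaling we may assume $\kappa=1$ and $\|u\|_1=1$. Then $\|Cu\|_2\le1$, so (9) holds whenever $Z\ge1$. If $n\le200\log p$, take $Z=1$, which is allowed because $200<64\pi$.

Otherwise, put $k=\lceil n/(16\log p)\rceil$. Let $\mathcal V$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed. Since $\log(\pi/e)>0.14$,

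$$|\mathcal V|\le(2p)^k\le p^{2k}\le e^{n/8+2\log p}\le(\pi/e)^n. \tag{10}$$

*Step 1: the finite set.* Let $F$ be the event that some $v\in\mathcal V$ violates

$$\|Cv\|_2\le\frac{\sqrt{2\pi}}{n}\|Av\|_1. \tag{11}$$

A given $v$ does so only if $Cv\ne0$ and the standard Gaussian vector $Av/\|Cv\|_2$ lies in the ℓ₁ ball of radius $R=n/\sqrt{2\pi}$ in $\mathbb R^n$. This ball has volume $(2R)^n/n!$, and the Gaussian density is at most $(2\pi)^{-n/2}$. By (10) and $n!\ge\sqrt{2\pi n}\,(n/e)^n$,

$$\mathbb P(F)\le|\mathcal V|\,\frac{(n/\pi)^n}{n!}\le\frac1{\sqrt{2\pi n}}.$$

*Step 2: averaging.* Fix $A$ outside $F$, and put $M=\max_j\|a_j\|_2^2$. Given $u$, let $v$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$. Write $\mathbb E_v$ for expectation over this choice alone. Then $v\in\mathcal V$ and $\mathbb E_vv=u$. Since variances add, $\mathbb E_v\|A(v-u)\|_2^2\le M/k$. By Cauchy–Schwarz, $\mathbb E_v\|A(v-u)\|_1\le\sqrt{nM/k}$. Jensen's inequality and (11) now give

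$$\|Cu\|_2\le\mathbb E_v\|Cv\|_2\le\frac{\sqrt{2\pi}}n\,\mathbb E_v\|Av\|_1\le\frac{\sqrt{2\pi}}n\|Au\|_1+\sqrt{\frac{2\pi M}{nk}}.$$

Hence (9) holds, both on $F$ and outside it, with $Z=\mathbf 1_F+\sqrt{2\pi M/(nk)}$.

*Step 3: the column lengths.* Each column has independent centered Gaussian entries of variance at most 1, and $\mathbb Ee^{g^2/4}=\sqrt2$ for $g\sim\mathcal N(0,1)$. Thus

$$e^{\mathbb EM/4}\le\mathbb Ee^{M/4}\le\sum_j\mathbb Ee^{\|a_j\|_2^2/4}\le p\,2^{n/2}.$$

It follows that $\mathbb EM\le2n\log2+4\log p\le3n/2$, and so

$$\mathbb EZ\le\frac1{\sqrt{2\pi n}}+\sqrt{\frac{3\pi}{k}}. \tag{12}$$

The first term is at most $\sqrt{\pi\log p/n}$. The second is at most $\sqrt{48\pi\log p/n}<7\sqrt{\pi\log p/n}$. □

*Proof (of Theorem 3.1).* Put $u=\hat x-x^\star$. By (6), $x^\star$ is feasible, so $\Omega_w(\hat x)\le\Omega_w(x^\star)$ and $\|u\|_1\le2\Omega_w(x^\star)/\bar w$. By Cauchy–Schwarz, the constraint in (4) implies the one in (5), so in both problems $\|Au\|_1\le2n\varepsilon$. Substituting in (9),

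$$\|C(\hat x-x^\star)\|_2\le\sqrt{8\pi}\,\varepsilon+2\kappa Z\,\frac{\Omega_w(x^\star)}{\bar w}. \tag{13}$$

Taking expectations gives (8). □

Since $Z$ depends only on $A$, inequality (13) holds simultaneously for all signals, all noise vectors satisfying (6), and all minimizers.

### 3.3 Proof of Corollary 3.1

Put $L=\log(ep/n)\ge1$. By the argument leading to (13), it suffices to obtain (9) with $\mathbb EZ\le32\sqrt{L/n}$. If $n\le1024L$, take $Z=1$.

Otherwise, note that Steps 1–3 give (12) for any $k\ge1$, provided that $|\mathcal V|\le(\pi/e)^n$ and $\log p\le n/100$. The second condition holds because $\log p\le L+\log n$ and $n>1024L$. For the first, take $k=\lfloor n/(50L)\rfloor$, so that $n/(100L)\le k\le p$. Counting multisets instead of sequences,

$$|\mathcal V|\le\binom{2p+k-1}{k}\le\Big(\frac{3ep}{k}\Big)^k\le(300Le^L)^k\le e^{7Lk}\le e^{0.14n}\le(\pi/e)^n.$$

Now (12) gives $\mathbb EZ\le(2\pi n)^{-1/2}+\sqrt{300\pi L/n}\le32\sqrt{L/n}$. □

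## 4 Conclusion

We have proved the OWL clustering results by exchanging two coordinates. We have proved the Gaussian error bound, for a feasible true vector, by averaging an inequality over a finite set. The proof keeps the constants stated by Figueiredo and Nowak (2016) and allows any covariance. It relies on the comparison between the OWL and ℓ₁ norms, and on the fact that the ℓ₁ ball has only $2p$ vertices. It does not reprove the $M^*$ bound for arbitrary sets, which the OWL theorem turns out not to need.

## Appendix A: The Noise Condition for Problem (4)

We show that $\|\nu\|_1\le n\varepsilon$ alone does not imply (7) or (8) for problem (4). Take $p=r=n$, $C=I$, $x^\star=0$, $\varepsilon>0$, and $\nu=n\varepsilon e_1$, with any strictly decreasing weights. The matrix $A$ is almost surely invertible, so (4) has a solution $\hat x$.

Let $h^T$ be the first row of $A$. The constraint forces $|h^T\hat x-n\varepsilon|\le\sqrt n\,\varepsilon$, and therefore $\|\hat x\|_2\ge(n-\sqrt n)\varepsilon/\|h\|_2$. By Jensen's inequality, $\mathbb E\|h\|_2^{-1}\ge n^{-1/2}$. Hence

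$$\mathbb E\|\hat x-x^\star\|_2\ge(\sqrt n-1)\,\varepsilon.$$

The right-hand sides of (7) and (8) equal $\sqrt{8\pi}\,\varepsilon$, which is smaller once $n\ge37$. Letting $n$ grow shows that no other absolute constant would do.
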